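\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\title{A Short Convergence Proof for the Accelerated Riemannian Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhu, Xie and Wen state a convergence rate for an accelerated Riemannian gradient flow with Hessian-driven damping under the $H^s$, Fisher-Rao and Wasserstein-2 metrics. As printed, their theorem is false for each of the three metrics: a factor $4$ is missing from its growth condition. We restore this factor and give a short, self-contained proof of the stated rate. The geometry enters through one scalar inequality, which follows from a derivative on the unit sphere for Fisher-Rao and from freezing an optimal coupling for Wasserstein-2. No Koszul formula and no derivative of a transport map is needed. The same argument gives the optimal constant in the growth condition when Hessian damping is absent.
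\end{abstract}

\keywords{Accelerated flow, Hessian-driven damping, Geodesic convexity, Fisher-Rao metric, Wasserstein metric}

\section{Introduction}
We consider the problem
\[
\min_{\rho\in\mathcal M}L(\rho),
\]
where $\mathcal M$ is a Sobolev space $H^s$, or a space of probability densities with the Fisher-Rao or Wasserstein-2 metric. The functional $L$ is geodesically convex and has a minimizer $\rho^*$. Li, Zhu, Xie and Wen \cite{LZXW} base their accelerated natural gradient method on the accelerated Riemannian gradient (ARG) flow
\begin{equation}\label{eq:flow}
\nabla_{\dot\rho_t}\dot\rho_t+\frac{\alpha}{t}\dot\rho_t+\beta_t\nabla_{\dot\rho_t}\grad L(\rho_t)+\gamma_t\grad L(\rho_t)=0,\qquad t\ge t_0>0,
\end{equation}
with $\alpha>1$, $\beta_t\ge0$ and $\gamma_t>0$. Set
\[
w_t=\gamma_t-\dot\beta_t-\frac{\beta_t}{t},\qquad
\delta_t=t^2\Big(\gamma_t+\frac{\alpha-3}{2t}\beta_t-\dot\beta_t\Big).
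\]
Their main result \cite[Theorem 1]{LZXW} is the rate
\begin{equation}\label{eq:rate}
L(\rho_t)-L(\rho^*)=\mathcal O\Big(\frac1{t^2w_t}\Big).
\end{equation}
It is asserted for the Wasserstein-2 metric when $\beta_t\equiv0$, and for the other two metrics when $w_t>0$ and
\begin{equation}\label{eq:printed}
\dot\delta_t\le2(\alpha-1)tw_t.
\end{equation}

This statement cannot be proved as printed. It would give the rate $t^{-2}$ for $\alpha=2$, $\beta_t\equiv0$, $\gamma_t\equiv1$, and that rate fails even for a $C^\infty$ convex functional on $L^2$. The Lyapunov function of \cite{LZXW} requires $4\delta_t$ in place of $\delta_t$, and the Wasserstein-2 case also needs the growth condition. We prove the theorem with these two corrections and no further restriction on the parameters.

\subsection{Literature Review}
Lyapunov analysis of the Nesterov flow goes back to \cite{SBC}. In Hilbert spaces, Attouch, Chbani, Fadili and Riahi \cite[Theorem 1]{ACFR} prove \eqref{eq:rate} when $w_t>0$ and $t\dot w_t\le(\alpha-3)w_t$. Our function $E$ below is theirs, and for $H^s$ our argument reduces to their proof. For $\beta_t\equiv0$, $\gamma_t\equiv1$ and $\alpha<3$, the worst-case rate is $t^{-2\alpha/3}$, with powers of $|y|$ providing the lower bounds \cite{AAD,ACR,ADR}. Our counterexamples adapt these examples.

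On finite-dimensional manifolds, flows without Hessian damping are analyzed in \cite{AOBL,NCFO} through bounds on the covariant derivative of the logarithm map. We use the elementary spherical case of such a bound. For densities, Wang and Li \cite{WL} obtain the rate $t^{-2}$ under both metrics when $\alpha=3$, $\beta_t\equiv0$ and $\gamma_t\equiv1$.

In Wasserstein space, Carrillo, Choi and Tse \cite{CCT} estimate the second time derivative of the squared distance, and Chen, Li, Tse and Wright \cite{CLTW} prove accelerated rates using transport plans instead of smooth maps. The Wasserstein case of our Lemma~\ref{lem:virial} is an estimate of this type. We derive it by the standard device behind the semiconcavity of the squared distance \cite[Section 7.3]{AGS}. Another route is to show that the lift of $L$ to a Hilbert space is convex \cite{Parker,TLG}. That route excludes the entropy and is not used here.

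\subsection{Our Contributions}
\begin{itemize}
\item We give a short proof of the corrected theorem. The argument in \cite{LZXW} evaluates two covariant derivatives by the Koszul formula, expands the Fisher-Rao logarithm into integrals, and differentiates optimal transport maps in time and space. We replace these steps by Lemma~\ref{lem:virial}, which takes one paragraph per metric. A single Lyapunov function then settles $H^s$, Wasserstein-2, and Fisher-Rao with $(\alpha-1)\beta_t\le2tw_t$.

\item We handle the remaining Fisher-Rao regime by a second short estimate, which uses the bounded diameter of the space. The computation in \cite{LZXW}, once its coefficients are corrected, does not reach this regime. We have not found this estimate in the literature.

\item We show that a correction is necessary for all three metrics. Without Hessian damping, the constant in our growth condition is optimal.
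\end{itemize}

\subsection{Notation}
A dot denotes $d/dt$. A prime denotes $t\,d/dt$, the derivative in $\tau=\log t$, and $D=t\nabla_{\dot\rho_t}$ is the corresponding covariant derivative. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the metric and its norm. Dropping the subscript $t$, we put
\begin{gather*}
a=\alpha-1,\qquad m=t^2w,\qquad b=t\beta,\qquad f=L(\rho)-L(\rho^*),\qquad r=\operatorname{dist}(\rho,\rho^*),\\
G=\grad L(\rho),\qquad T=\log_\rho\rho^*,\qquad v=t\dot\rho,\qquad p=v+bG.
\end{gather*}
Thus \eqref{eq:rate} says that $mf$ is bounded.

\subsection{Organization}
Section~\ref{sec:model} describes the metrics and rewrites the flow. Section~\ref{sec:theory} proves the convergence theorem. Section~\ref{sec:counter} contains the counterexamples, which the proof does not use.

\section{The Continuous-time Model}\label{sec:model}
\subsection{Background on the Three Metrics}
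Each metric has a standard description inside a Hilbert space.

\begin{example}[$H^s$]
The space is itself a Hilbert space, covariant derivatives are ordinary derivatives, and $T=\rho^*-\rho$.
\end{example}

\begin{example}[Fisher-Rao]
The function $z=\sqrt\rho$ lies on the unit sphere of $L^2$, and $\int\dot\rho^2/\rho=4\|\dot z\|_{L^2}^2$. Dividing both the metric and $L$ by $4$ leaves \eqref{eq:flow} unchanged, so we use the metric of the unit sphere. A covariant derivative is then the tangential part of the ordinary derivative. With $z^*=\sqrt{\rho^*}$,
\begin{equation}\label{eq:sphere}
\cos r=\ip{z}{z^*}\ge0,\qquad 0\le r\le\frac\pi2,\qquad T=\frac{r}{\sin r}\,(z^*-z\cos r).
\end{equation}
\end{example}

\begin{example}[Wasserstein-2]
Here $\beta_t\equiv0$, and densities on $\mathbb R^d$ have finite second moments. The flow \eqref{eq:flow} is the system
\[
\partial_t\rho+\nabla\cdot(\rho\nabla\Phi)=0,\qquad
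\partial_t\Phi+\frac\alpha t\Phi+\frac12|\nabla\Phi|^2+\gamma_t\frac{\delta L}{\delta\rho}=0.
\]
Let $X_t$ be the flow map of $\nabla\Phi_t$, viewed in $\mathcal H=L^2(\rho_{t_0};\mathbb R^d)$, so that $X_t$ has law $\rho_t$. A tangent vector, given as a velocity field, is represented in $\mathcal H$ by composition with $X_t$. In particular $G=(\nabla\frac{\delta L}{\delta\rho_t})(X_t)$. Taking the gradient of the second equation gives
\[
\ddot X+\frac\alpha t\dot X+\gamma_tG=0.
\]
Hence $p=v=X'$, and $D$ acts on $p$ as the ordinary derivative in $\tau$. Moreover,
\begin{equation}\label{eq:min}
r=\min\{|X_t-Y|:\ Y\in\mathcal H\text{ has law }\rho^*\},
\end{equation}
and $T=Y-X_t$ for a minimizer $Y$. A minimizer exists because an optimal transport map exists from any density with finite second moment to any measure with finite second moment \cite{Brenier}. We use no regularity of this map.
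\end{example}

As in \cite{LZXW}, we study classical solutions. This means that $\beta$ and $w$ are $C^1$, and that the curve $\rho_t$, $z_t$ or $X_t$ is $C^2$ in its Hilbert space. The gradient $G$ is continuous in $t$, and is $C^1$ unless $\beta\equiv0$. The chain rule $f'=\ip Gv$ holds. Geodesic convexity is used only through its first-order form
\begin{equation}\label{eq:convex}
\ip GT\le-f.
\end{equation}

\subsection{The Flow in Logarithmic Time}
The momentum $p$, also used in \cite{ACFR,LZXW}, absorbs the Hessian term. We therefore never have to compute $\nabla_{\dot\rho}G$.

\begin{proposition}\label{prop:system}
Along \eqref{eq:flow} we have
\begin{equation}\label{eq:system}
Dp=-av-mG,\qquad \delta=m+\frac{ab}2,\qquad b'\ge-m.
\end{equation}
\end{proposition}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Proof of Proposition \ref{prop:system}}
\begin{proof}
The product rule and \eqref{eq:flow} give
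\[
Dp=v+bG+t^2\big(\nabla_{\dot\rho}\dot\rho+\beta\nabla_{\dot\rho}G+\dot\beta G\big)
=(1-\alpha)v-t^2\Big(\gamma-\dot\beta-\frac\beta t\Big)G.
\]
The definitions give the formula for $\delta$, and also $m+b'=t^2\gamma>0$.
\end{proof}

\subsection{Convergence of the Flow}
All the geometry is contained in one inequality for
\[
V=\frac a2r^2-\ip pT.
\]

\begin{lemma}\label{lem:virial}
We have
\begin{equation}\label{eq:virial}
V'\le-mf+Q,
\end{equation}
where $Q=\ip pv$ for $H^s$, and $Q=|p||v|$ for the other two metrics. For Wasserstein-2, the inequality holds in the sense of distributions.
\end{lemma}

\begin{proof}
\textit{$H^s$ metrics.} Here $DT=-v$ and $(r^2/2)'=-\ip Tv$. By \eqref{eq:system},
\begin{equation}\label{eq:Vprime}
V'=-a\ip Tv-\ip{Dp}T-\ip p{DT}=m\ip GT-\ip p{DT}.
\end{equation}
Now apply \eqref{eq:convex}.

\textit{Fisher-Rao metric.} The field $T$ is $C^1$, since $r/\sin r$ is a smooth function of $\cos r$. For $r>0$, split $v=v_\parallel+v_\perp$ along and orthogonally to $T$. By \eqref{eq:sphere}, $r'=-\ip v{T/r}$ and $D(z^*-z\cos r)=-v\cos r$. The product rule gives
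\[
DT=-v_\parallel-(r\cot r)\,v_\perp,\qquad 0\le r\cot r\le1,
\]
while $DT=-v$ at $r=0$. Thus $|DT|\le|v|$ and $(r^2/2)'=-\ip Tv$. So \eqref{eq:Vprime} holds again, and \eqref{eq:virial} follows.

\textit{Wasserstein-2 metric.} Regard $X$ and $h=r^2/2$ as functions of $\tau$. By \eqref{eq:min}, $h$ is locally Lipschitz. Fix $\tau$, freeze the minimizer $Y=X(\tau)+T$, and set $H=\frac12|X(\cdot)-Y|^2$. Then $h\le H$, with equality at $\tau$. If $h$ is differentiable at $\tau$, it follows that $h'(\tau)=H'(\tau)=-\ip vT$. Hence $V=h'+ah$ almost everywhere. Since $X''+aX'=-mG$, we have at $\tau$
\[
H''+aH'=|v|^2+m\ip GT\le|v|^2-mf.
\]
The second difference of $h$ at $\tau$ is at most that of $H$. Therefore, for almost every $\tau$,
\[
\frac{h(\tau+\epsilon)-2h(\tau)+h(\tau-\epsilon)}{\epsilon^2}+ah'(\tau)\le|v|^2-mf+o(1)\qquad(\epsilon\to0).
\]
The error is locally uniform in $\tau$, because $X$ is $C^2$ and $|Y|$ depends only on $\rho^*$. Integrate against a nonnegative test function and let $\epsilon\to0$. This gives $h''+ah'\le|v|^2-mf$, which is \eqref{eq:virial} because $p=v$.
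\end{proof}

Condition (i) below is \eqref{eq:printed} with $4\delta_t$ in place of $\delta_t$. Condition (ii) is the Hilbert space condition of \cite{ACFR}, with a proviso for Fisher-Rao.

\begin{theorem}\label{thm:main}
Let $L$ be geodesically convex with minimizer $\rho^*$, and let $\rho_t$ solve \eqref{eq:flow} for the $H^s$ ($s\in\mathbb Z$), Fisher-Rao or Wasserstein-2 metric. Assume $\alpha>1$, $\beta_t\ge0$, $\gamma_t>0$ and $w_t>0$, with $\beta_t\equiv0$ for Wasserstein-2. Suppose that one of the following holds on $[t_0,\infty)$:
\begin{enumerate}
\item[(i)] $4\dot\delta_t\le2(\alpha-1)tw_t$;
\item[(ii)] $t\dot w_t\le(\alpha-3)w_t$, and in the Fisher-Rao case also $(\alpha-1)\beta_t\le2tw_t$.
\end{enumerate}
Then
\[
L(\rho_t)-L(\rho^*)=\mathcal O\Big(\frac1{t^2w_t}\Big)\qquad\text{as }t\to\infty.
\]
\end{theorem}

\begin{proof}
The first inequality in (ii) reads $m'\le am$. Condition (i) reads $\delta'\le am/2$, and it also implies $m'=\delta'-ab'/2\le am$ by \eqref{eq:system}.

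\textit{Case 1: $H^s$, or $ab\le2m$.} This covers everything except Fisher-Rao under (i). Let
\[
E=mf+\frac12|p-aT|^2=mf+\frac12|p|^2+aV.
\]
By \eqref{eq:system}, $(mf+\frac12|p|^2)'=m'f-a\ip pv-mb|G|^2$. Adding $a$ times \eqref{eq:virial} gives
\[
E'\le(m'-am)f-mb|G|^2+a\big(Q-\ip pv\big).
\]
The last term vanishes for $H^s$. Otherwise it is at most $\frac a2|p-v|^2=\frac a2b^2|G|^2\le mb|G|^2$. Hence $E'\le0$, so the locally bounded function $E$ agrees almost everywhere with a nonincreasing one. As $mf\le E$ and $mf$ is continuous, $mf$ is bounded.

\textit{Case 2: Fisher-Rao under (i).} Below, $c$ and $C$ are positive constants depending only on $\alpha$. Put
\[
A=m+ab,\qquad \sigma=\frac mA\in(0,1],\qquad R=a|v|^2+mb|G|^2,
\]
so that $\delta=(1+\sigma)A/2$. We have
\begin{equation}\label{eq:three}
\Big(\frac12|p|^2\Big)'=-R-Af',\qquad a\sigma|p|^2\le R,\qquad \sigma'=\frac{a(m'b-mb')}{A^2}\le a\sigma.
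\end{equation}
The first relation follows from \eqref{eq:system}. The second is the Cauchy-Schwarz inequality $|v+bG|^2\le(1/a+b/m)R$. The third uses $m'\le am$ and $b'\ge-m$. Define
\[
F=\delta f+\frac14|p|^2+\sigma B,\qquad B=\frac14|p|^2+\frac{2a}3V+a^2.
\]
Since $r\le\pi/2$, we have $B=\frac14|p-\frac{4a}3T|^2+a^2(1-r^2/9)\ge0$. In particular $F\ge mf$.

The terms containing $f'$ cancel in $F'$. Using \eqref{eq:virial}, \eqref{eq:three} and $a\sigma|p||v|\le\sqrt\sigma R$, we get
\begin{align*}
F'&=\delta'f-\frac{1+\sigma}2R+\sigma'B+\frac{2a}3\sigma V'\\
&\le\Big(\frac a2-\frac{2a}3\sigma\Big)mf-\Big(\frac14+\frac\sigma2-\frac23\sqrt\sigma\Big)R+C\sigma(1+|p|)\\
&\le\sigma\Big(\frac{a^2}2bf-\frac a6mf\Big)-\frac R{36}+C\sigma(1+|p|).
\end{align*}
The last line uses $m=\sigma(m+ab)$ and $\frac23\sqrt\sigma\le\frac\sigma2+\frac29$.

Let $N=\max(|p|,|v|)$. Then $R\ge a\sigma N^2$, and \eqref{eq:convex} gives $bf\le\ip{v-p}T\le\pi N$. Consequently
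\[
F'\le\sigma\big(C-c(mf+N^2)\big),\qquad F\le C(1+mf+N^2).
\]
So $F'<0$ whenever $F$ exceeds a fixed constant. Hence $F$ is bounded, and so is $mf$.
\end{proof}

\begin{remark}
The Lyapunov function in \cite{LZXW} is $\delta f+\frac12|2p-aT|^2$ plus a multiple of $r^2$. Already in flat space, the derivative of its second term contains $-(4m+2ab)f'=-4\delta f'$. The coefficient of $f$ must therefore be $4\delta$, which leads to (i). In addition, the dissipation term printed there as $4t^2\beta_t\delta_t|G|^2$ should be $4t^2\beta_tw_t|G|^2$. After this change, the final completion of the square needs $(\alpha-1)\beta_t\le2tw_t$. Case~2 shows that this extra assumption can be dropped under (i).
\end{remark}

\section{Counterexamples}\label{sec:counter}
In this section $\beta_t\equiv0$ and $\gamma_t=t^{k-2}$. Then $m=\delta=t^k$. Condition (ii) becomes $k\le\alpha-1$, whereas \eqref{eq:printed} becomes $k\le2(\alpha-1)$. The next result therefore refutes the printed theorem and shows that the constant in (ii) cannot be increased.

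\begin{proposition}\label{prop:counter}
Let $\alpha>1$ and $k>\alpha-1$. For each of the three metrics, there are a $C^1$ geodesically convex functional $L$ attaining its minimum and a solution of \eqref{eq:flow} for which \eqref{eq:rate} fails. For $H^s$ and $\alpha=k=2$, the functional can be chosen $C^\infty$.
\end{proposition}

\begin{proof}
\textit{A scalar equation.} Choose $q\in(1,2)$ and $\lambda$ with $a<\lambda<k/q$. Let $\varphi(y)=|y|^q/q$, and consider
\begin{equation}\label{eq:scalar}
y''+ay'+m|y|^{q-1}\operatorname{sgn}y=0.
\end{equation}
The quantity $\varphi(y)+y'^2/(2m)$ is nonincreasing. Hence a solution starting at rest from $y_0\in(0,1]$, which exists by Peano's theorem, is global and satisfies $|y|\le y_0$. Set
\[
J=m\varphi(y)+\frac12y'^2+\lambda\Big(yy'+\frac a2y^2\Big),\qquad\text{so that}\qquad
J'=(k-\lambda q)\,m\varphi(y)+(\lambda-a)y'^2.
\]
Initially $J>0$. For $t\ge1$ we have $y^2\le qm\varphi(y)$, so $J'\ge cJ$ for some $c>0$, and $J\to\infty$. If $m\varphi(y)$ were bounded, then $|y'|\to\infty$, which is impossible for bounded $y$. Thus $m\varphi(y)$ is unbounded.

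\textit{The three metrics.} In each of the following cases, \eqref{eq:flow} reduces to \eqref{eq:scalar} and $f=\varphi(y)$.
\begin{itemize}
\item For $H^s$, take $L(\rho)=\varphi(|\rho|)$ and $\rho_t=y(t)e$ with $|e|=1$.
\item For Fisher-Rao, fix a positive density $\rho^*$ and take $L=\varphi(r)$. This is geodesically convex: along a unit-speed great circle, the second derivative of $r$ is $\cot r\,(1-(dr/d\ell)^2)\ge0$ for $0<r\le\pi/2$, where $\ell$ is arc length. Let $z_t=z^*(\cos y(t)+u\sin y(t))$, where $u$ is smooth and bounded, $\int u\rho^*=0$ and $\int u^2\rho^*=1$. For small $y_0$, the function $z_t$ stays positive.
\item For Wasserstein-2, take $L(\rho)=\varphi(\int x_1\rho\,dx)$. This is geodesically convex because the mean is affine along geodesics. Let $\rho_t$ be the standard Gaussian translated by $y(t)e_1$.
\end{itemize}

\textit{A smooth functional.} Let $\alpha=k=2$ and $q=3/2$. For $\eta>0$, define the smooth convex function $\varphi_\eta(y)=\frac23\big((y^2+\eta^2)^{3/4}-\eta^{3/2}\big)$. Let $y_\eta$ solve
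\[
\ddot y+\frac2t\dot y+\partial_y\varphi_\eta(y)=0,\qquad y(0)=1,\quad\dot y(0)=0.
\]
Decay of the energy gives $|y_\eta|\le1$. Since $|\partial_y\varphi_\eta|\le1$ on $[-1,1]$, we get $|\dot y_\eta|\le t/3$ and $|\ddot y_\eta|\le5/3$. By the Arzel\`a-Ascoli theorem, along some sequence $\eta\to0$ the functions $y_\eta$ converge locally in $C^1$ to a solution of \eqref{eq:scalar}. For this limit, $J\to\lambda/2>0$ as $t\to0$, so $t^2\varphi(y)$ is unbounded by the first step. We can therefore choose $\eta_n$ with $\sup_tt^2\varphi_{\eta_n}(y_{\eta_n}(t))>n^3$.

Identify $H^s$ with $\ell^2$, and set
\[
L(\rho)=\sum_{n\ge1}\frac{\epsilon_n^2}{n^2}\,\varphi_{\eta_n}(n\rho[n]),\qquad \rho_t[n]=\frac1n\,y_{\eta_n}(\epsilon_nt).
\]
Each $\varphi_\eta$ vanishes together with its first derivative at $0$, and its higher derivatives are bounded. Choose $\epsilon_n\in(0,1]$ so that the derivatives of orders $2,\dots,n+1$ of the $n$th summand are bounded by $2^{-n}$. Then $L$ is $C^\infty$ and convex, with $\min L=L(0)=0$. The bounds on $y_\eta$ show that $\rho_t$ is $C^2$ in $\ell^2$, and it solves \eqref{eq:flow} coordinate by coordinate. The $n$th summand alone gives $\sup_tt^2L(\rho_t)>n$. As this holds for every $n$, the rate \eqref{eq:rate} fails.
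\end{proof}

\section{Conclusion}
The rate stated in \cite{LZXW} for the ARG flow fails under the printed hypotheses. It holds for all three metrics once the factor $4$ is restored and the growth condition is imposed in the Wasserstein-2 case as well. The proof uses only the momentum equation \eqref{eq:system}, the scalar inequality \eqref{eq:virial} and, for strong Hessian damping under Fisher-Rao, the bound $r\le\pi/2$. We do not know whether the Fisher-Rao proviso can be removed from condition (ii) as well.

\end{document}
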